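# Beyond the Fast Weights: Lower Bounds for the Models That Lookahead and Local SGD Return

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Wu and Huang (2023) showed that Lookahead and Local SGD tolerate a horizon (step size times inner steps) of order $1/L^-$, where $L^-$ bounds the negative curvature. Their guarantees average over inner iterations, whereas both algorithms return a synchronized model. We show that the positive curvature $L^+$ also limits the horizon for that model. For noiseless Lookahead with slow step size bounded away from one, we determine the worst-case gradient norm of the best slow weight, up to constants, for horizons between $1/L^+$ and $1/(16L^-)$. In long runs, the slow weights keep the rate of the fast weights exactly up to horizons of order $1/\sqrt{L^+L^-}$. At horizons of order $1/L^-$, the squared gradient at every slow weight, and at every average of them, can be larger by a factor of order $L^+/L^-$. Our upper bound also covers stochastic gradients. For Local SGD, we construct convex problems on which the final averaging step loses a factor that grows without bound with the horizon.

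## 1. Introduction

Separate upper and lower curvature bounds allow much longer inner loops than Lipschitz smoothness does. Consider Lookahead with step size $\gamma$, $\tau$ inner steps, slow step size $\alpha$ and $T$ rounds. Write $s=\gamma\tau$ for the horizon, $n=\alpha T$ for the effective number of rounds, and $\Delta$ for the initial gap. Without noise, Hu et al. (2023) bound the mean squared gradient of the fast weights by $2\Delta/(ns)$ for horizons up to order $1/L^-$.

The model that Lookahead returns is a slow weight. Slow weights form only a $1/\tau$ fraction of the points in that mean, so the bound says little about them. This paper asks how far it can be improved to cover them. The answer is the rate

$$
R=\frac{\Delta}{ns}\Big(1+\frac{sL^+}{n}+s^2L^+L^-\Big). \tag{1}
$$

We prove a lower bound of order $R$ for every slow weight when $\alpha$ is bounded away from one, $n\ge1$, $\gamma\le1/L^+$ and $1/L^+\le s\le1/L^-$. We prove a matching noiseless upper bound for the best slow weight when also $\gamma(L^++L^-)\le1$ and $sL^-\le1/16$. For $s$ of order $1/L^-$, the rate is $L^+\Delta/n$, which gradient descent attains with a single step per round.

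We then study the last synchronized model on convex losses, where the existing guarantees allow any horizon. For noiseless Lookahead under the same conditions, its worst-case squared gradient has order $L^+\Delta/n$ at every horizon $s\ge1/L^+$. For Local SGD with large $sL^+$ and suitable state-dependent noise, it can exceed the guarantee for the local iterates by a factor of order $\sqrt{sL^+}$.

## 2. Related Works

**Lookahead.** The method is due to Zhang et al. (2019). Wang et al. (2020) and Pushkin & Barba (2021) analyze an interpolated sequence at horizons limited by the Lipschitz constant. Hu et al. (2023) reach horizons of order $1/L^-$, and theirs is the closest work. Our results do not contradict their theorems, but limit their extension to the output. Li & Lei (2025) bound the excess risk on convex losses. We know of no earlier lower bound of the form (1).

**Local SGD.** Glasgow et al. (2022) give sharp bounds on function values for convex losses. Khaled et al. (2025) bound function values in the presence of an outer step size. We study the gradient at the moment of synchronization.

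**Curved valleys.** Wen et al. (2024) use river valleys as a model of training. The intuition that averaging can leave the floor of a curved valley is known, and is illustrated by Xu et al. (2026). Chae & Kim (2026) discuss the weaker stationarity of averaged iterates in Schedule-Free methods. We quantify the effect under separate curvature bounds. Our walls are Huber functions, familiar from the worst cases of Drori & Teboulle (2014).

**Moreau envelopes.** Davis & Drusvyatskiy (2019) use envelopes as potentials for weakly convex problems. Envelopes whose parameter is proportional to the remaining time appear in the last-iterate analyses of Grimmer & Shen (2026) and Condat & Richtárik (2026). We use that device within each round. Our additional step is to show that the height above a quadratic minorant contracts.

**Acceleration.** The geometric mean $\sqrt{L^+L^-}$ also governs accelerated methods (Lan et al., 2023). Here it arises from interpolation, with no momentum.

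## 3. Preliminary

We minimize a differentiable $F=\mathbb E_\xi F_\xi$ on $\mathbb R^d$ that attains its minimum, with $F(z_0)-\min F\le\Delta$. Throughout, $0\le L^-\le L^+$.

**Assumption 3.1** (Bounded variance). For all $x$, $\mathbb E\nabla F_\xi(x)=\nabla F(x)$ and $\mathbb E\|\nabla F_\xi(x)-\nabla F(x)\|^2\le\sigma^2$.

**Assumption 3.2** (Two curvatures). For all $x,x'$,
$$-L^-\|x-x'\|^2\le\langle\nabla F(x)-\nabla F(x'),x-x'\rangle\le L^+\|x-x'\|^2.$$

With $N$ workers and independent samples, one round is
$$
x_{i,t,0}=z_t,\qquad x_{i,t,l+1}=x_{i,t,l}-\gamma\nabla F_{\xi_{i,t,l}}(x_{i,t,l}),\qquad z_{t+1}=(1-\alpha)z_t+\frac\alpha N\sum_{i=1}^Nx_{i,t,\tau}. \tag{2}
$$
Lookahead is the case $N=1$, and Local SGD is the case $\alpha=1$. We keep the notation $s=\gamma\tau$ and $n=\alpha T$.

The Moreau envelope of a function $G$ is $G_\mu(x)=\min_{x'}\{G(x')+\|x-x'\|^2/(2\mu)\}$, with $G_0=G$. Fix $\bar\alpha\in(0,1)$. Hidden constants depend only on $\bar\alpha$ in statements that assume $\alpha\le\bar\alpha$, and are absolute otherwise.

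## 4. Beyond the Fast Weights

Suppose the fast weights follow a narrow valley of slope $g$, travelling $\ell=gs$ per round. The next slow weight lies on a chord of their path. If the chord misses the floor by $\delta$, the wall contributes a gradient of about $L^+\delta$. Bending that wall costs a negative curvature of only about $L^+\delta^2/\ell^2$. This suggests that the gradient can reach $gs\sqrt{L^+L^-}$.

To make this precise, let $K=L^+/4$, and define
$$
H(v)=\max_{\|a\|\le K\delta}\Big\{\langle a,v\rangle-\frac{\|a\|^2}{2K}\Big\},\qquad F(u,y)=f(u)+H(y-c(u)), \tag{3}
$$
for $u\in\mathbb R$ and $y\in\mathbb R^k$. We call $v=y-c(u)$ the *offset*. We have $\nabla H(v)=Kv$ for $\|v\|\le\delta$, and always $\|\nabla_yF\|=K\min(\|v\|,\delta)$.

**Lemma 4.1.** *Let $f$ and $c$ have Lipschitz derivatives. Suppose that, almost everywhere, $\|c'\|\le1$, $f''\le K$ and $K\delta\|c''\|\le\min(K,f''+L^-)$. Then (3) satisfies Assumption 3.2.*

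For the upper bound we must separate slope from wall height in an arbitrary loss. Assume $sL^-\le1/16$, and put $\lambda=8s$ and $L=L^++L^-$. Given $z$, let $p$ be the minimizer defining $F_\lambda(z)$. Define
$$
g=\frac{z-p}\lambda=\nabla F(p),\qquad Q(x)=F(p)+\langle g,x-p\rangle-\frac{L^-}2\|x-p\|^2,
$$
$$
G=F-Q,\qquad h=G(z),\qquad V=F(z)-F_\lambda(z).
$$
The vector $g$ plays the role of the slope, and $h$ that of the height.

**Lemma 4.2.** *Under Assumption 3.2 with $sL^-\le1/16$, the function $G$ is convex and $L$-smooth, with minimum $G(p)=0$. Moreover,*
$$
V=h+\frac\lambda2(1-\lambda L^-)\|g\|^2\ge h+2s\|g\|^2,\qquad \|\nabla F(z)\|^2\le2\|g\|^2+4Lh .
$$

## 5. Lookahead

### 5.1. A Lower Bound for Every Slow Weight

We first describe one noiseless round in a valley. For scalars $g,\kappa>0$, set
$$
\varepsilon=\frac{1-\bar\alpha}{2048},\qquad \ell=gs,\qquad b=\kappa\ell^2,\qquad\delta=4b,\qquad\eta=\frac{\kappa\ell}\varepsilon. \tag{4}
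$$

**Lemma 5.1.** *In (3), suppose $Ks\ge\varepsilon^{-4}$, $\kappa\ell\le\varepsilon^2$, $\|c'\|\le\eta$ and $\|c''\|\le\kappa$. Start at $(u,y)$ with offset $\|v\|\le\delta$, and suppose $-g\le f'\le-g/2$ on $[u-\ell,u+3\ell]$. Run a noiseless round with step size at most $1/L^+$ and horizon in $[s,2s]$.*

*Then the last fast weight has gradient norm at most $2g$. For some $r\in[\ell/4,9\ell/4]$, the new slow weight satisfies*
$$
u^+=u+\alpha r,\qquad v^+=(1-\alpha)v+\alpha(1-\alpha)\frac{r^2}2\,\bar c+\alpha v',\qquad\|v^+\|\le\delta, \tag{5}
$$
*where $\|v'\|\le\varepsilon b$ and $\bar c$ is a weighted average of $c''$ over $[u,u+r]$.*

On a helix, $c''$ always points toward the axis. Equation (5) then confines the slow weights to a cylinder strictly inside the helix. Their averages stay there too, because a cylinder is convex.

**Theorem 5.2.** *Let $\alpha\le\bar\alpha$, $n\ge1$, $s\ge1/L^+$ and $\Delta>0$. There are a loss on $\mathbb R^3$ satisfying Assumption 3.2 and a point $z_0$ with gap at most $\Delta$ for which the following holds. Run noiseless Lookahead with any schedule such that $\gamma_t\le1/L^+$ and $\gamma_t\tau_t\in[s,2s]$. Then every $z\in\operatorname{conv}\{z_0,\dots,z_T\}$ satisfies*
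$$
\|\nabla F(z)\|^2\gtrsim\frac\Delta{ns}+\frac{L^+\Delta}{n^2}+\min(1,sL^-)\frac{L^+\Delta}n. \tag{6}
$$
*In the same run, the last fast weight of every round has squared gradient at most $\Delta/(4ns)$.*

The helical loss is a convex function of a smooth map, which is the compositional form studied by Hu et al. (2023). Its only stationary point is its global minimum.

### 5.2. A Matching Upper Bound

The results of this subsection hold for every $N\ge1$ and $\alpha\in(0,1]$. Let
$$\nu=\gamma\sigma^2\big(1+\ln(1+sL)\big).$$
The main step is that an inner loop removes a fixed fraction of the height, with no error term involving the slope.

**Lemma 5.3.** *Under Assumptions 3.1 and 3.2, let $\gamma L\le1$ and $sL^-\le1/16$. The SGD iterates from $x_0=z$ satisfy*
$$
\mathbb E\,G(x_\tau)\le\frac{31}{32}h+\nu,\qquad\max_{l\le\tau}\mathbb E\|x_l-z\|^2\le s(6V+4\gamma\sigma^2).
$$

This gives two descent inequalities. The decrease of $F$ controls $V$, and the decrease of $V$ controls $h$.

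**Lemma 5.4.** *Under the same conditions, let $z^+$ result from one round of (2) started at $z$, and let $V^+=F(z^+)-F_\lambda(z^+)$. Then*
$$
\mathbb EF(z^+)\le F(z)-\frac\alpha{20}V+\alpha\nu, \tag{7}
$$
$$
\mathbb EV^+\le V-\frac\alpha{32}h+29\alpha sL^-V+3\alpha\nu. \tag{8}
$$

**Theorem 5.5.** *Under Assumptions 3.1 and 3.2, let $\gamma L\le1$, $sL^-\le1/16$ and $n\ge1$. Independently of the run, draw $\hat t\in\{0,\dots,T-1\}$ with $\Pr(\hat t=t)$ proportional to $t+1$. Then*
$$
\mathbb E\|\nabla F(z_{\hat t})\|^2\lesssim R+\Big(L^++\frac1s\Big)\nu .
$$

**Corollary 5.6.** *Let $\sigma=0$, $\alpha\le\bar\alpha$, $n\ge1$, $\gamma L\le1$ and $d\ge3$.*

1. *For $1/L^+\le s\le1/(16L^-)$, the worst case of $\min_{t\le T}\|\nabla F(z_t)\|^2$ is $\Theta(R)$. In this range it is $O(\Delta/(ns))$ if and only if*
$$s=O\Big(\min\Big\{\frac1{\sqrt{L^+L^-}},\frac n{L^+}\Big\}\Big).$$
2. *If $L^-\le L^+/256$, the smallest worst case over all horizons $s\ge1/L^+$ is*
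$$\Theta\Big(\frac{\sqrt{L^+L^-}\,\Delta}n+\frac{L^+\Delta}{n^2}\Big).$$

For $N=1$, fixed $\alpha$ and $s\ge1/L^+$, the noise term in Theorem 5.5 is also sharp up to its logarithm. Appendix B.2 gives the example.

### 5.3. Convex Case: The Last Slow Weight

When $L^-=0$, the best slow weight improves with the horizon until its rate reaches $L^+\Delta/n^2$. The last slow weight has no such gain in the worst case, because the valley can bend just where the run ends.

**Theorem 5.7.** *Let $L^-=\sigma=0$, $\alpha\le\bar\alpha$, $n\ge1$, $\gamma\le1/L^+$, $s\ge1/L^+$ and $d\ge2$. The worst case of $\|\nabla F(z_T)\|^2$ is $\Theta(L^+\Delta/n)$.*

## 6. Local SGD

Theorem 5.5 applies to the synchronized models of Local SGD. The preceding lower bounds do not, since noiseless Local SGD is gradient descent. Noise produces a chord in another way: some workers finish before a bend and others finish after it.

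**Theorem 6.1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\alpha=1$, $N\ge2$, $T\ge1$, $\sigma>0$, $\gamma\le1/L^+$ and $sL^+\ge C_0$. There is a convex problem on $\mathbb R^2$ satisfying Assumptions 3.1 and 3.2, with initial gap at most $sTL^+\gamma\sigma^2$, such that*
$$
\Pr\Big(\|\nabla F(z_T)\|^2\ge c_0\sqrt{sL^+}\;L^+\gamma\sigma^2\Big)\ge c_0 .
$$
*For each worker, the last local iterate has squared gradient at most $L^+\gamma\sigma^2$ with probability at least $0.99$.*

On this problem, Theorem 6.7 of Hu et al. (2023) bounds the mean squared gradient of the local iterates by $3L^+\gamma\sigma^2$. Extending that bound to the output must therefore cost a factor of order at least $\sqrt{sL^+}$, even without negative curvature.

## 7. Conclusion

Negative curvature determines an admissible horizon for the fast weights of Lookahead. Under the conditions of Corollary 5.6, the useful horizon for the slow weights in long runs is set by the geometric mean of the two curvatures. Beyond it, one can retain the faster guarantee by returning a random fast weight, but not by averaging slow weights. We have not determined the sharp dependence on $1-\alpha$ as $\alpha\to1$, whether the logarithm in $\nu$ is needed, or whether the factor in Theorem 6.1 is the largest possible.

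## A. Basic lemmas

*Proof of Lemma 4.1.* By (3), $F+L^-u^2/2$ is a maximum of functions that are affine in $y$ plus a function of $u$ with second derivative $f''-\langle a,c''\rangle+L^-\ge0$. It is therefore convex, which gives the lower inequality.

For the upper inequality, consider a displacement $D$. The offset changes by at most $\sqrt2\|D\|$. The first-order Taylor remainder of $F$ has three parts:

- at most $K\|D\|^2/2$ from $f$;
- at most $K\|D\|^2$ from the $K$-smoothness of $H$;
- at most $K\delta\|c''\|_\infty\|D\|^2/2\le K\|D\|^2/2$ from the remainder of $c$.

Their sum is at most $L^+\|D\|^2/2$. Adding this bound for the two orderings of a pair of points proves the claim. ∎

*Proof of Lemma 4.2.* The function $G$ differs from $F+L^-\|\cdot\|^2/2$ by an affine function. It is thus convex with upper curvature $L$, hence $L$-smooth. Its value and gradient vanish at $p$. Substituting $z-p=\lambda g$ gives the formula for $V$, and $\lambda L^-\le1/2$ gives the inequality. Finally, $\nabla F(z)=(1-\lambda L^-)g+\nabla G(z)$ and $\|\nabla G(z)\|^2\le2Lh$. ∎

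**Lemma A.1.** *Let $P$ be convex and $L$-smooth, $\gamma L\le1$ and $\mu\ge0$. For any vectors $x,d$ and any centered $\zeta$ with $\mathbb E\|\zeta\|^2\le\sigma^2$,*
$$
P_\mu(x-\gamma\nabla P(x)+d)\le P_{\mu+\gamma}(x)+\frac{\|d\|^2}{2\gamma}, \tag{9}
$$
$$
\mathbb EP_\mu(x-\gamma\zeta)\le P_\mu(x)+\frac{\gamma^2\sigma^2L}{2(1+\mu L)}. \tag{10}
$$
*The last terms of (10), summed over $\mu=0,\gamma,\dots,(\tau-1)\gamma$, total at most $\nu/2$.*

*Proof.* Write $Sx=x-\gamma\nabla P(x)$. Smoothness and then convexity give
$$
P(Sx+d)\le P(x)-\frac\gamma2\|\nabla P(x)\|^2+\frac{\|d\|^2}{2\gamma}\le P_\gamma(x)+\frac{\|d\|^2}{2\gamma}.
$$
This is (9) for $\mu=0$. The map $S$ is nonexpansive, so for $\mu>0$ and any $x'$,
$$
P_\mu(Sx+d)\le P(Sx'+d)+\frac{\|x-x'\|^2}{2\mu}\le P_\gamma(x')+\frac{\|x-x'\|^2}{2\mu}+\frac{\|d\|^2}{2\gamma}.
$$
Minimize over $x'$ and use $(P_\gamma)_\mu=P_{\gamma+\mu}$.

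The conjugate of $P_\mu$ is $(1/L+\mu)$-strongly convex. Hence $P_\mu$ is $L/(1+\mu L)$-smooth, which gives (10). The last claim follows from $\sum_{j<\tau}\gamma L/(1+j\gamma L)\le1+\ln(1+sL)$. ∎

## B. Lookahead

### B.1. A lower bound for every slow weight

*Proof of Lemma 5.1.* Let $\tilde u_l,\tilde v_l$ be the first coordinates and offsets of the fast weights. Note that $\eta\le\varepsilon$ and
$$\frac{\eta g}K=\frac b{\varepsilon Ks}\le\varepsilon^3b.$$
We show by induction that $\|\tilde v_l\|\le\delta$ and $\tilde u_l\in[u-\ell,u+3\ell]$. While this holds,
$$
\tilde u_{l+1}=\tilde u_l-\gamma f'(\tilde u_l)+\gamma K\langle c'(\tilde u_l),\tilde v_l\rangle,\qquad
\tilde v_{l+1}=(1-\gamma K)\tilde v_l-c(\tilde u_{l+1})+c(\tilde u_l).
$$
Consequently
$$\|\tilde v_{l+1}\|\le(1-\gamma K+\gamma K\eta^2)\|\tilde v_l\|+\gamma\eta g\le(1-\gamma K/2)\|\tilde v_l\|+\gamma\eta g.$$
Since $2\eta g/K\le\delta$, the bound $\delta$ is preserved, and
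$$\|\tilde v_l\|\le(1-\gamma K/2)^l\delta+2\eta g/K.$$
The wall terms therefore move $\tilde u$ by at most $2\eta\delta+4\eta^2\ell\le\ell/4$ in total. The terms $-\gamma f'$ are positive, and over a full round they sum to between $\ell/2$ and $2\ell$. This closes the induction and gives $r:=\tilde u_\tau-u\in[\ell/4,9\ell/4]$.

Let $v'=\tilde v_\tau$. Using $e^{-Ks/2}\le1/(Ks)$, we get $\|v'\|\le3\eta g/K\le\varepsilon b$. The last fast gradient thus has norm at most $g+(1+\eta)3\eta g\le2g$.

The new offset is
$$v^+=(1-\alpha)v+\alpha v'+\big[(1-\alpha)c(u)+\alpha c(u+r)-c(u+\alpha r)\big].$$
The bracket is the integral of $c''$ against a nonnegative tent function on $[u,u+r]$ of mass $\alpha(1-\alpha)r^2/2$. Its norm is at most $3\alpha b$, so $\|v^+\|\le(1-\alpha)\delta+4\alpha b=\delta$. ∎

*Proof of Theorem 5.2.* Set
$$
g^2=\frac\Delta{16ns},\qquad\mu=\frac1{16ns},\qquad f(u)=\frac{(g-\mu(u+\ell))^2}{2\mu},\qquad u_0=0 .
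$$
Then $f(0)\le\Delta/2$, $\min f=0$, and $-g\le f'\le-g/2$ on $[-\ell,7n\ell]$.

*The first term.* Take $F(u,y)=f(u)$, which is admissible because $\mu\le L^+$. All iterates have $u\in[0,4n\ell]$, where the gradient norm lies in $[g/2,g]$. This gives the lower bound $\Delta/(64ns)$ and the claim about fast weights. If $Ks<\varepsilon^{-4}$, the other terms of (6) are $O(\Delta/(ns))$, and we are done.

*The other terms.* Assume $Ks\ge\varepsilon^{-4}$. Let
$$m=\mu+\min(L^-,1/s)\le\frac2s,\qquad \kappa=\frac1\ell\sqrt{\frac m{4K}}.$$
Then $\kappa\ell\le\varepsilon^2$ and $K\delta\kappa=m\le\min(K,\mu+L^-)$. Define the helix by
$$
\omega=\varepsilon/\ell,\qquad\theta(u)=(\cos\omega u,\sin\omega u),\qquad A=b/\varepsilon^2,\qquad c(u)=-A\theta(u).
$$
We have $\|c'\|=\eta$ and $c''=\kappa\theta$, so Lemma 4.1 applies.

Start with offset $v_0=16\varepsilon b\,\theta(0)$. Since $H(v_0)\le K\delta^2/2=2m\ell^2\le\Delta/4$, the initial gap is at most $\Delta$. By induction Lemma 5.1 applies in every round, because $0\le u_t\le9n\ell/4$. It gives the claim about fast weights.

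Consider the inward offset $\chi_t=\langle v_t,\theta(u_t)\rangle$, and take the inner product of (5) with $\theta(u_{t+1})$. Replacing $\theta(u_t)$ by $\theta(u_{t+1})$ costs at most $\delta\omega\alpha r\le9\alpha\varepsilon b$. Also $\langle\bar c,\theta(u_{t+1})\rangle\ge\kappa\cos(\omega r)\ge\kappa/2$. Hence
$$
\chi_{t+1}\ge(1-\alpha)\chi_t+\alpha b\Big(\frac{1-\bar\alpha}{64}-10\varepsilon\Big)\ge(1-\alpha)\chi_t+16\alpha\varepsilon b .
$$
So $\chi_t\ge16\varepsilon b$ for all $t\le T$. Using $b=\varepsilon^2A$,
$$
\|y_t\|^2=A^2-2A\chi_t+\|v_t\|^2\le A^2-32\varepsilon bA+16\varepsilon^2bA\le(A-8\varepsilon b)^2 .
$$
Every point $z=(u,y)$ of the convex hull therefore has $\|y\|\le A-8\varepsilon b$. As $\|c(u)\|=A$, its offset has norm at least $8\varepsilon b$, and
$$
\|\nabla F(z)\|^2\ge(8\varepsilon Kb)^2=16\varepsilon^2Km\ell^2=\frac{\varepsilon^2}4\,\frac{L^+\Delta}n\Big(\frac1{16n}+\min(1,sL^-)\Big).
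$$
Choosing whichever of the two losses gives the larger bound proves (6). ∎

### B.2. A matching upper bound

Write $\rho=L^-$, so that $\rho\lambda\le1/2$.

*Proof of Lemma 5.3.* Define $a_0=\lambda$ and $a_{l+1}=a_l-\gamma(1-\rho a_l)$. Each decrement lies in $[\gamma/2,\gamma]$, so $7s\le a_l\le\lambda$ and $a_\tau\le15\lambda/16$. Put
$$
e_l=x_l-p-a_lg,\qquad q_l=\nabla G(x_l),\qquad\bar e_l=(1+\gamma\rho)e_l-\gamma q_l .
$$
Then $e_0=0$ and $e_{l+1}=\bar e_l-\gamma\zeta_l$, where $\zeta_l$ is the gradient noise.

The point $p+a_lg$ lies on the segment $[p,z]$, where $G\le h$. Hence
$$\langle q_l,e_l\rangle\ge G(x_l)-h\ge\frac{\|q_l\|^2}{2L}-h.$$
With $\gamma L\le1$, this gives $\|\bar e_l\|^2\le(1+\gamma\rho)^2(\|e_l\|^2+2\gamma h)$. Iterating, both $\mathbb E\|e_l\|^2$ and $\mathbb E\|\bar e_l\|^2$ are at most
$$e^{2\rho s}s(2h+\gamma\sigma^2)\le B:=s(3h+2\gamma\sigma^2).$$
Since $x_l-z=e_l-(\lambda-a_l)g$, we obtain
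$$\mathbb E\|x_l-z\|^2\le2B+2s^2\|g\|^2\le s(6V+4\gamma\sigma^2).$$

For the contraction, let $r_l=a_{l+1}/a_l\in(0,1)$ and $d_l=(r_l^{-1}-1)\bar e_l+\gamma\rho e_l$. Direct substitution shows
$$
x_l-\gamma\nabla F(x_l)=(1-r_l)p+r_l(x_l-\gamma q_l+d_l). \tag{11}
$$
The two coefficients in $d_l$ are nonnegative, and their sum is at most $\gamma/a_{l+1}\le\gamma/(7s)$. Thus $\mathbb E\|d_l\|^2\le\gamma^2B/(49s^2)$.

Each $G_\mu$ is convex and vanishes at $p$. Let $\phi_l=\mathbb E\,G_{s-\gamma l}(x_l)$. Apply (10), then convexity in (11), then (9):
$$
\phi_{l+1}\le r_l\phi_l+\frac{\gamma B}{98s^2}+\frac{\gamma^2\sigma^2L}{2\big(1+(s-\gamma(l+1))L\big)} .
$$
Since $\phi_0\le h$ and $\prod_lr_l=a_\tau/\lambda\le15/16$,
$$
\mathbb E\,G(x_\tau)\le\frac{15}{16}h+\frac{3h+2\gamma\sigma^2}{98}+\frac\nu2\le\frac{31}{32}h+\nu .\qquad∎
$$

*Proof of Lemma 5.4.* For (7), let $P(x)=F(x)+\rho\|x-z\|^2/2$, which is convex and $L$-smooth. A gradient step on $F$ is a gradient step on $P$ with perturbation $d=\gamma\rho(x-z)$. Lemmas A.1 and 5.3 give
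$$
\mathbb EP(x_\tau)\le P_s(z)+(\rho s)^2(3V+2\gamma\sigma^2)+\nu/2 .
$$
Test the minimum defining $P_s(z)$ at $z+(p-z)/16$. By convexity,
$$
P_s(z)\le\frac{15}{16}F(z)+\frac1{16}\Big(F(p)+\frac{\rho\lambda^2}2\|g\|^2+\frac\lambda4\|g\|^2\Big)\le F(z)-\frac V{16}.
$$
As $1/16-3/256\ge1/20$, we get $\mathbb EP(x_\tau)\le F(z)-V/20+\nu$. Now (7) follows from $F\le P$, $P(z)=F(z)$ and the convexity of $P$.

For (8), let $D=z^+-z$. Convexity and Lemma 5.3 give
$$
\mathbb E\,G(z^+)\le h-\frac{\alpha h}{32}+\alpha\nu,\qquad\mathbb E\|D\|^2\le\alpha^2s(6V+4\gamma\sigma^2).
$$
Since $F\ge Q$,
$$F_\lambda\ge Q_\lambda=Q-\frac{\lambda\|\nabla Q\|^2}{2(1-\rho\lambda)}.$$
Using $\nabla Q(z^+)=(1-\rho\lambda)g-\rho D$ and the formula for $V$ in Lemma 4.2,
$$
V^+\le G(z^+)+(V-h)+8\rho s\|g\|\|D\|+\frac\rho2\|D\|^2 .
$$
We have $8s\|g\|\|D\|\le4\alpha s^2\|g\|^2+4\|D\|^2/\alpha$. The last two terms therefore have expectation at most
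$$\alpha\rho s(29V+18\gamma\sigma^2)\le29\alpha\rho sV+2\alpha\nu.$$
This proves (8). ∎

*Proof of Theorem 5.5.* Let $g_t,h_t,V_t$ correspond to $z_t$, and let $\bar V=T^{-1}\sum_{t<T}\mathbb EV_t$. Summing (7) gives
$$\bar V\le20(\Delta/n+\nu). \tag{12}$$
Multiply (8) by $t+1$ and sum, using $\sum_{t<T}(t+1)(V_t-V_{t+1})\le\sum_{t<T}V_t$. After division by $T(T+1)/2$, this yields
$$
\mathbb Eh_{\hat t}\le64\Big(\frac1n+29\rho s\Big)\bar V+96\nu .
$$
Each index has probability at most $2/T$, so $\mathbb E\|g_{\hat t}\|^2\le\bar V/s$. Insert these bounds and (12) into Lemma 4.2, and use $L\le2L^+$, $n\ge1$ and $\rho s\le1/16$. ∎

*Proof of Corollary 5.6.* Part 1 combines Theorems 5.2 and 5.5. For part 2, note that
$$\frac1s+L^+\min(1,sL^-)\ge\sqrt{L^+L^-}$$
for every $s$, so (6) gives the lower bound. Theorem 5.5 attains it at $s=\min\{(L^+L^-)^{-1/2},n/L^+\}$. ∎

*Sharpness of the noise term.* Append a coordinate $q$ with loss $L^+q^2/2$, initial value zero and additive gradient noise $\pm\sigma$. For $N=1$, $sL^+\ge1$ and $t\ge1$, the noise of the preceding round alone gives
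$$
\mathbb E(L^+q_t)^2\ge(\alpha L^+\gamma\sigma)^2\sum_{j<\tau}(1-\gamma L^+)^{2j}\ge\frac{\alpha^2}3L^+\gamma\sigma^2 .
$$

### B.3. Convex case

*Proof of Theorem 5.7.* When $L^-=\sigma=0$, (8) shows that $V_t$ is nonincreasing. Then (12) gives $V_T\le20\Delta/n$, and Lemma 4.2 gives the upper bound.

For the lower bound, the quadratic of Appendix B.1 suffices if $Ks<\varepsilon^{-4}$. Otherwise use (3) and (4) with $k=1$ and
$$
g^2=\frac\Delta{19ns},\qquad m=\frac1{32s},\qquad\kappa=\frac1\ell\sqrt{\frac m{4K}},\qquad f'(u)=-g+m\max(u,0).
$$
Let $c=0$ on $(-\infty,0]$, with $c''=\kappa$ on $[0,16\ell]$ and $c''=0$ afterwards. Since $K\delta\kappa=m$, Lemma 4.1 applies with $L^-=0$. Lemma 5.1 applies to any round that starts with $u\le5\ell$ and $|v|\le\delta$.

Start at $(u_0,c(u_0))$. The quantity $\max_{t\le T}u_t$ is continuous in $u_0$. It is negative for $u_0=-3n\ell$ and at least $5\ell$ for $u_0=5\ell$. Choose $u_0$ between these values so that it equals $5\ell$. Lemma 5.1 then applies throughout, so $u_t$ increases and $u_T=5\ell$. The initial gap is at most $3n\ell g+g^2/(2m)\le\Delta$.

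Every round has $\bar c\ge0$. Let $j=\lceil1/\alpha\rceil\le T$. Since $\alpha j\le2$, the last $j$ rounds start at $u\ge\ell/2$, so they have $\bar c=\kappa$. In each of them the middle term of (5) is at least $64\alpha\varepsilon b$. Hence
$$
v_T\ge64\varepsilon b\big(1-(1-\alpha)^j\big)-\varepsilon b\ge31\varepsilon b .
$$
It follows that $\|\nabla F(z_T)\|^2\ge(31\varepsilon Kb)^2\gtrsim Km\ell^2\gtrsim L^+\Delta/n$. ∎

## C. Local SGD

*Proof of Theorem 6.1.* Let $M=Ks$, which we take larger than an absolute constant. Set
$$
g=\sigma\sqrt{K\gamma},\qquad\ell=gs,\qquad w=\sigma\sqrt{\gamma s}=\frac\ell{\sqrt M},\qquad\eta=\frac{M^{-1/4}}2,\qquad\delta=\eta w .
$$
Then $g/K=w/\sqrt M$, $K\delta=gM^{1/4}/2$ and $K\delta\eta=g/4$.

*The problem.* Use (3) with $k=1$ and the following pieces, joined with continuous first derivatives:

- on $(-\infty,0]$, $c=0$ and $f'=-g$;
- on $[0,w]$, $c''=\eta/w$ and $f''=g/(4w)$;
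- on $[w,\ell]$, $c''=f''=0$;
- on $[\ell,\infty)$, $c''=0$ and $f''=1/s$.

Lemma 4.1 applies with $L^-=0$. Start at $z_0=(-T\ell,0)$, where the gap is at most $3Tsg^2\le sTL^+\gamma\sigma^2$. The drift $-\partial_uF$ equals $g$ for $u\le0$, is at least $g/2$ for $u\le\ell$, and is at most $5g/4$ everywhere.

Let $F_\xi=F+\sigma\xi\psi(u)$ with $\xi$ standard Gaussian. Here $\psi'$ is continuous with values in $[0,1]$, vanishes for $u\le-\ell-\gamma g$, and equals one for $u\ge-\ell$. The first $T-1$ rounds are then noiseless and end at $(-\ell,0)$.

*One worker in the last round.* Write its iterates as $(u_l,y_l)$, with offsets $v_l$. By the strong Markov property, its accumulated noise can be realized as
$$B_l=wW(\vartheta_l),\qquad\vartheta_l=\frac1\tau\sum_{j<l}\psi'(u_j)^2,$$
where $W$ is a standard Brownian motion. Different workers use independent Brownian motions. Put $W^*=\max_{[0,1]}|W|$ and $\hat u_l=-\ell+g\gamma l+B_l$.

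We have $u_l=\hat u_l$ up to and including the first index $j^*$ with $\hat u_{j^*}>0$. If that index exists, then $g\gamma(\tau-j^*)<B_{j^*}\le wW^*$. The upper bound on the drift therefore gives $u_l\le2wW^*$ for all $l$, on every path. Each $y_{l+1}$ lies between $y_l$ and $c(u_l)$, so both $y_l$ and $c(u_l)$ lie in $[0,2\delta W^*]$. Thus
$$|v_\tau|\le2\delta W^*. \tag{13}$$

Call the worker *regular* if $W^*\le\sqrt M/2$ and
$$
|W(a)-W(a')|\le M^{-1/4}+\frac{\sqrt M}{10}|a-a'|\quad\text{for all }a,a'\in[0,1].
$$
Almost surely $W$ has a finite $2/5$-Hölder constant $Z$. Young's inequality gives $Zx^{2/5}\le\sqrt Mx/10+O(Z^{5/3}M^{-1/3})$ for $x\ge0$. So the probability of being regular, which depends only on $M$, tends to one.

A regular worker stays in $u\le\ell$. For $j\le l$ it has $|B_l-B_j|\le M^{-1/4}w+g\gamma(l-j)/10$, and hence
$$
\frac25g\gamma(l-j)-M^{-1/4}w\le u_l-u_j\le2g\gamma(l-j)+M^{-1/4}w. \tag{14}
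$$
As long as all earlier offsets are at most $\delta$ in absolute value, $y_l$ is the average of $c(u_{\max(l-J,0)})$ over a geometric variable $J\ge1$ of mean $1/(\gamma K)$. By (14),
$$
|v_l|\le\eta\Big(\frac{2g}K+M^{-1/4}w\Big)\le2M^{-1/4}\delta\le\delta .
$$
By induction this holds for all $l$. A regular worker therefore ends with $|\partial_yF|\le g$ and $|\partial_uF|\le5g/4$. Its squared gradient is at most $4g^2=L^+\gamma\sigma^2$, which proves the last claim of the theorem. Together with (13), we also get
$$\mathbb E|v_\tau|/\delta\to0\quad\text{as }M\to\infty, \tag{15}$$
uniformly in the other parameters.

*Workers on both sides of the bend.* By (14), a regular worker has $u_l\ge-\ell$ for $l\ge\tau/4$. Since $\tau\ge4M$, this gives $\vartheta_\tau\in[1/2,1]$. Call a regular worker *late* if $W\le-2$ on $[1/2,1]$, and *early* if $W\ge12$ there. For large $M$, each event has probability bounded below by a positive absolute constant.

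A late worker has $\hat u_l\le B_\tau+M^{-1/4}w<0$ for all $l$, so $u_\tau=B_\tau\le-2w$.

For an early worker, $j^*$ exists and
$$
12w\le\hat u_\tau-\hat u_{j^*-1}\le\frac{11}{10}g\gamma(\tau-j^*+1)+M^{-1/4}w .
$$
Since $g\gamma\le w/(4\sqrt M)$, we have $g\gamma(\tau-j^*)\ge10w$. Then (14) gives $u_\tau\ge3w$.

*The average.* For endpoints $a\le-2w$ and $a'\ge3w$,
$$
\frac{c(a)+c(a')}2-c\Big(\frac{a+a'}2\Big)=\frac12\int_0^w\frac\eta w\min(u-a,a'-u)\,du\ge\delta .
$$
Fix $\lfloor N/2\rfloor$ disjoint pairs of workers. Let $X\in[0,1]$ be the fraction of all workers that belong to a pair with one late and one early member. Apply Jensen's inequality to the convex function $c$, first within pairs and then across all workers. The offset of $z_T$ is then at least
$$\delta X-\frac1N\sum_i|v_{i,\tau}|.$$

By independence, $\mathbb EX\ge p_0$ for an absolute constant $p_0>0$, so $\Pr(X\ge p_0/2)\ge p_0/2$. For large $M$, (15) and Markov's inequality show that the subtracted term exceeds $p_0\delta/4$ with probability at most $p_0/4$. With probability at least $p_0/4$, therefore,
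$$
\|\nabla F(z_T)\|^2\ge\Big(\frac{p_0K\delta}4\Big)^2=\frac{p_0^2}{512}\sqrt{sL^+}\;L^+\gamma\sigma^2 .\qquad∎
$$
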